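\documentclass[twocolumn,amsmath,amssymb,aps,prl]{revtex4}
\newcommand{\nuc}{\nu_{\rm cond}}
\newcommand{\nup}{\nu_{\rm peak}}
\newcommand{\nut}{\tilde\nu}
\begin{document}
\title{Maximal Synchrony of Neurons with Correlated Gaussian Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how strongly two uncoupled neurons can synchronize if their spike generation is arbitrary. For Gaussian inputs of correlation strength $r$ and bandwidth $\Omega=2\pi\nut$, refractory period $1/\Omega$ and firing rate $\nu\le\nut/3$, we prove that the highest possible peak of the conditional firing rate is $\nut(\nu/\nut)^R/R$ up to absolute constant factors, where $R=(1-r)/(1+r)$. The threshold neuron thus has the optimal rate dependence, but its $(1-r)^{-1/2}$ law at strong correlations can be beaten. The true limit is $(1-r)^{-1}$, and a single neuron reaches the optimal order for all $r$. For weak correlations we determine the optimal gain at low rates, including its subleading constant.
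\end{abstract}
\maketitle

Neurons that share part of their input tend to fire together. The size of this effect has been worked out for integrate-and-fire neurons~\cite{Rocha,Shea,Deniz} and for neurons that fire at the upward threshold crossings of a Gaussian potential~\cite{T,Burak,DiB}. For two threshold neurons of rate $\nu$ and input correlation $r$, Tchumatchenko {\em et al.}~\cite{T} obtained the peak conditional firing rate
\begin{align}
\nuc(0)=\nu_s\Big(\frac{\nu}{\nu_s}\Big)^{R}\Big[1+\frac{1-R}{\sqrt R}\arctan\frac1{\sqrt R}\Big].\label{thr}
\end{align}
Here $R=(1-r)/(1+r)$, $\nu_s=1/(2\pi\tau_s)$, and $\tau_s$ is the differential correlation time of the potential. As $r\to1$ the peak grows like $(1-r)^{-1/2}$, whatever the rate and the input correlation function. Is Eq.~\ref{thr} a limit set by the input, or could another way of generating spikes extract more synchrony from it?

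Existing results do not decide this. Stochastic synchrony has been optimized within the class of weakly driven phase oscillators~\cite{Abou}. Model independent bounds are known for correlation coefficients~\cite{Geb}, for the probability that two events occur together~\cite{Borell,MN}, and for the probability that two observers agree on a discrete label~\cite{BM,Sym}. The exponent $R$ already appears in the last of these problems. Applied to binned spike trains, however, these bounds on the conditional rate diverge as the bin shrinks, because they do not use the temporal structure of the input.

Here we optimize over all time invariant spike generators with a refractory period. We obtain: 1) an explicit upper bound on the peak, valid for every rate and every $r<1$, for Gaussian inputs whose coherence falls off at least exponentially above a frequency $\Omega$; 2) for band limited input and rates up to $\Omega/6\pi$, a neuron with refractory period $1/\Omega$ that attains this bound within an absolute factor for all $r$ at once; 3) in the same setting, the optimal gain for weak correlations at low rates.

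{\em Framework--} The inputs $\xi_1,\xi_2$ are jointly stationary, centered Gaussian processes. Each has spectral density $S(\omega)$. Their cross spectral density is $r(\omega)S(\omega)$, with $r(\omega)\ge0$ even. We fix $0<r<1$ and $\Omega>0$ and assume
\begin{align}
r(\omega)\le r^{\max(1,|\omega|/\Omega)}\quad\text{wherever }S(\omega)>0.\label{H}
\end{align}
The main example is {\em band limited input}: $S>0$ for $|\omega|<\Omega$, $S=0$ otherwise, and $r(\omega)=r$. This is the common input model $\xi_j=\sqrt{1-r}\,n_j+\sqrt r\,n_c$ of~\cite{T}, seen through a passband. Eq.~\ref{H} also holds, for large enough $\Omega$, for the $1/\cosh$ correlated input of~\cite{T} once any private Ornstein--Uhlenbeck noise is added, since $r(\omega)$ then decays exponentially.

A {\em neuron} is any measurable rule that turns the input path into a spike train $s(t)=\sum_j\delta(t-t_j)$ and commutes with time shifts. It may have unlimited memory and may use its own independent stationary noise. It has {\em refractory period} $\Delta$ if its spikes are always at least $\Delta$ apart. For neurons of rates $\nu_1,\nu_2>0$ driven by $\xi_1,\xi_2$ we use, as in~\cite{T},
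\begin{align}
\nuc(\tau)=(\nu_1\nu_2)^{-1/2}\langle s_1(t)s_2(t+\tau)\rangle .
\end{align}
For two copies of one neuron we write $\nup=\nuc(0)$. Throughout,
\begin{align}
\nut=\frac{\Omega}{2\pi},\qquad L=\log\frac{\nut}{\nu},\qquad\gamma=\frac{\log(1/r)}{\Omega}.
\end{align}
Some restrictions on bandwidth and on bursting are needed. At fixed $\nu$, Eq.~\ref{thr} diverges as $\tau_s\to0$. The peak also diverges if ever rarer crossings are marked by ever larger instantaneous bursts.

{\em Maximal synchrony--} Our two main results are the following.

{\bf Theorem 1.} {\em Assume Eq.~\ref{H}. For two copies of any neuron with rate $\nu$ and refractory period $\Delta>0$, $\nuc(\tau)$ is a continuous function with its maximum at $\tau=0$, and}
\begin{align}
\nup\le\Big(\frac{\nut}{R}+\frac1\Delta\Big)\min\Big\{1,\;144\Big(\frac\nu\nut\Big)^{R}\Big\}.\label{upper}
\end{align}
{\em For two different neurons, $\nuc(\tau)$ is at most the geometric mean of their two bounds, at every lag.}

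{\bf Theorem 2.} {\em There is an absolute constant $c>0$ with the following property. For every band limited spectrum $S$ and every $0<\nu\le\nut/3$ there is a deterministic neuron of rate $\nu$ and refractory period $1/\Omega$ such that}
\begin{align}
\nup\ge c\,\frac{\nut}{R}\Big(\frac\nu\nut\Big)^{R}\quad\text{for all }0<r<1.\label{lower}
\end{align}

For $\Delta=1/\Omega$ the first factor in Eq.~\ref{upper} is at most $(1+2\pi)\nut/R$. In the setting of Theorem 2 we therefore have
\begin{align}
\sup_{\rm neurons}\nup\;\asymp\;\frac{\nut}{1-r}\Big(\frac\nu\nut\Big)^{\frac{1-r}{1+r}},\label{main}
\end{align}
with constants independent of $r$, $\nu$, $\Omega$ and $S$. By comparison, the bracket in Eq.~\ref{thr} lies between $\pi/(4\sqrt R)$ and $\pi/(2\sqrt R)$. Take $1\le\Omega\tau_s\le2$, as for a flat spectrum, where $\Omega\tau_s=\sqrt3$. The ratio of Eq.~\ref{thr} to the optimum is then of order $\sqrt{1-r}$ at every rate $\nu\le\nut/3$.

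{\em Spike train spectra--} We use the Wiener chaos expansion~\cite{JansonBook}. Complex linear functionals of the input form the space $L^2(S\,d\omega)$, and the real ones satisfy $x(-\omega)=\overline{x(\omega)}$. A square integrable functional $F$ corresponds isometrically to a sequence of symmetric kernels $F_n(\omega_1,\dots,\omega_n)$. For a function $b$ with $|b|\le1$, let $\Gamma(b)$ be the contraction that multiplies $F_n$ by $\prod_ib(\omega_i)$. A time shift is $\Gamma(e^{i\omega t})$, and
\begin{align}
\langle F(\xi_1)F'(\xi_2)\rangle=\langle F\,\Gamma(r(\cdot))F'\rangle .
\end{align}
For a constant $\rho$, $T_\rho=\Gamma(\rho)$ is the usual Gaussian noise operator.

For a bounded real function $\chi(t)=O(t^{-2})$, let $F[\chi]$ be the conditional mean of $\int\chi s\,dt$ given the input. Refractoriness makes it bounded. By time invariance, $F[\chi*\chi']_n$ equals both $\hat\chi(\omega)F[\chi']_n$ and $\hat\chi'(\omega)F[\chi]_n$, where $\omega=\sum_i\omega_i$ and $\hat\chi(\omega)=\int\chi e^{i\omega t}dt$. Taking $\chi'$ Gaussian shows that $F[\chi]_n=\hat\chi(\omega)k_n$, with kernels $k_n$ that do not depend on $\chi$.

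Let $\sigma(d\omega)$ be the image, under $\omega=\sum_i\omega_i$, of the measure
\begin{align}
\sum_{n\ge0}|k_n|^2\prod_{i=1}^n r(\omega_i)S(\omega_i)\,d\omega_i .\label{sigma}
\end{align}
It is positive and even. For two copies of the neuron, $\langle\int\chi s_1\int\chi's_2\rangle=\int\overline{\hat\chi}\hat\chi'\,d\sigma$. We show next that $\sigma$ is finite. It follows that $\nu\,\nuc(\tau)=\int e^{i\omega\tau}d\sigma$ is continuous and maximal at zero, with
\begin{align}
\nup=\sigma(\mathbb R)/\nu .
\end{align}
For different neurons, $|k_n|^2$ is replaced by $\overline{k_n}k'_n$. The last statement of Theorem 1 is then the Cauchy--Schwarz inequality.

{\em Bandwidth bound--} A high output frequency must be assembled from many input frequencies, and each of them costs a factor $r(\omega_i)$. By Eq.~\ref{H},
\begin{align}
\prod_ir(\omega_i)\le e^{-\gamma\sum_i|\omega_i|}\le e^{-\gamma|\omega|}.
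\end{align}
The right side is the Fourier transform of the Lorentzian $\ell_\gamma(t)=\gamma/[\pi(\gamma^2+t^2)]$. Let $\langle\cdot\rangle_0$ denote the average triggered on a spike at $t_0=0$. Conditional means contract $L^2$ norms and $|t_j|\ge|j|\Delta$, so
\begin{align}
\sigma(\mathbb R)&\le\|F[\ell_{\gamma/2}]\|_2^2\le\nu\Big\langle\sum_j\ell_\gamma(t_j)\Big\rangle_0\nonumber\\
&\le\nu\sum_{j\in\mathbb Z}\ell_\gamma(j\Delta)\le\nu\Big(\frac1{\pi\gamma}+\frac1\Delta\Big).
\end{align}
Since $\log(1/r)=2\,{\rm artanh}R\ge2R$, we obtain
\begin{align}
\nup\le\nut/R+1/\Delta .\label{A}
\end{align}

{\em Rate dependence--} To obtain the factor $(\nu/\nut)^R$ without logarithmic losses, we combine two inequalities. Borell's inequality bounds the probability of a coincidence in a short bin. A complex hypercontractive inequality, used at an imaginary time lag, shows that the peak cannot hide much additional height inside that bin. Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail.

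Borell's theorem~\cite{Borell,MN} states that, for $[0,1]$-valued functions $F,F'$ of a standard Gaussian vector and $0<\rho<1$, $\langle F'\,T_\rho F\rangle$ is at most its value for the indicators of nested half spaces with the same means. It extends to infinitely many variables by martingale approximation. Applying it to the level sets of a nonnegative dual function gives, for $p>1$,
\begin{align}
\|T_\rho F\|_p\le\|T_\rho1_{\{x>v\}}\|_p\quad\text{if }\langle F\rangle\le\bar\Phi(v).\label{Bor}
\end{align}

The second inequality is a case of complex hypercontractivity~\cite{Weissler,Lieb,Janson}. We include the proof for the operators needed here, following the interpolation method of~\cite{Janson}.

{\bf Lemma.} {\em Let $1<p\le2$ and suppose that
\begin{align}
\|b\,(x+iy)\|^2\le(p-1)\|x\|^2+\|y\|^2\label{cond}
\end{align}
for all real linear functionals $x,y$. Then $\|\Gamma(b)f\|_2\le\|f\|_p$ for all $f\in L^2$.}

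{\em Proof.} By density we may take $f$ to be a polynomial in finitely many independent standard Gaussians. On their span $b$ acts as a rectangular complex matrix $B$. Write $f(x)=\langle Q(x+iG)\rangle$ with a polynomial $Q$, and for $0\le\alpha\le1$ put
\[
f_\alpha(x,y)=\big\langle Q\big(x+i\sqrt\alpha\,G+B^T(y+i\sqrt{1-\alpha}\,G')\big)\big\rangle ,
\]
where $G,G'$ are independent standard Gaussian vectors. Then $f_1(x,0)=f(x)$ and $f_0(0,y)=\Gamma(b)f(y)$. Also $\nabla_yf_\alpha=B\nabla_xf_\alpha$ and $2\partial_\alpha f_\alpha=(\nabla_y^2-\nabla_x^2)f_\alpha$.

Let $x$ and $y$ be Gaussian with variances $\alpha$ and $1-\alpha$ per coordinate. For $\delta>0$ set $U=\delta+\langle|f_\alpha|^2\rangle_y$ and $z=e^{-i\arg f_\alpha}\nabla_xf_\alpha$. Differentiation and the Cauchy--Schwarz inequality give
\begin{align*}
(\partial_\alpha+\tfrac12\nabla_x^2)U&=\langle|z|^2-|Bz|^2\rangle_y,\\
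|\nabla_xU|^2&\le4U\langle|{\rm Re}\,z|^2\rangle_y .
\end{align*}
Hence $\frac{d}{d\alpha}\langle U^{p/2}\rangle_x$ is at least
\[
\tfrac p2\big\langle U^{p/2-1}\big(|z|^2-|Bz|^2-(2-p)|{\rm Re}\,z|^2\big)\big\rangle_{x,y},
\]
which is nonnegative by Eq.~\ref{cond}. Compare $\alpha=0$ with $\alpha=1$ and let $\delta\to0$. $\square$

We now complete the proof of Theorem 1. Put $\varepsilon=1-\sqrt r$, so that $\varepsilon\le R\le1.21\varepsilon$. If $\varepsilon L\le4$, then $e^{RL}<127$, and Eq.~\ref{A} gives Eq.~\ref{upper} with $127$ in place of $144$. Suppose therefore that $\varepsilon L>4$ and, for the moment, that $\Delta\ge R/(2\Omega)$. Set
\begin{gather*}
\eta=\sqrt{\varepsilon/L}<\varepsilon/2,\qquad w=\eta/\Omega<\Delta,\\
\rho=r^{1/4},\qquad b(\omega)=\big[r(\omega)e^{w\omega}/\sqrt r\,\big]^{1/2}.
\end{gather*}

(i) {\em The Lemma applies to $b$.} Let $a=-\log\sqrt r>\eta$ and $\lambda=\max(1,|\omega|/\Omega)$. Then $r(\omega)/\sqrt r\le e^{-a\lambda}$ and $w|\omega|\le\eta\lambda$. In $|x+iy|^2=|x|^2+|y|^2+2\,{\rm Im}(x\bar y)$, the last term is odd in $\omega$ and the others are even. Thus $\|b(x+iy)\|^2$ is at most the integral against $S$ of
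\[
e^{-a\lambda}\big[(|x|^2+|y|^2)\cosh\eta\lambda+2|x||y|\sinh\eta\lambda\big].
\]
Completing the square bounds this by $(p_\lambda-1)|x|^2+|y|^2$, where $p_\lambda=(1-e^{-2a\lambda})/(1-e^{-a\lambda}\cosh\eta\lambda)$. The identity
\[
\frac2{p_\lambda}=1+\frac{2}{\coth\frac{(a+\eta)\lambda}2+\coth\frac{(a-\eta)\lambda}2}
\]
shows that $1<p_\lambda\le p_1<2$. So Eq.~\ref{cond} holds with $p=p_1$.

(ii) {\em Reduction to one bin.} For $0<h\le w$, the functional $F_h=F[1_{(0,h]}]$ takes values in $[0,1]$ and has mean at most $\nu w$. Because $\sigma$ is even,
\begin{align}
\|\Gamma(b)T_\rho F_h\|_2^2=\int\frac{2(1-\cos\omega h)}{\omega^2}\cosh(w\omega)\,d\sigma .
\end{align}
Averaged over $h\in(0,w)$, the integrand becomes $2w^2x^{-2}(1-\sin x/x)\cosh x$ with $x=w\omega$. This is at least $w^2/3$. To see it, use $\cosh x\ge1+x^2/2$, together with $1-\sin x/x\ge x^2/6-x^4/120$ for $x^2\le18$ and $1-\sin x/x\ge3/4$ otherwise. Define $v$ by $\bar\Phi(v)=\nu w$. The Lemma and Eq.~\ref{Bor} now give
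\begin{align}
\sigma(\mathbb R)\le3w^{-2}\,\|T_\rho1_{\{x>v\}}\|_p^2 .\label{red}
\end{align}

(iii) {\em The half space norm.} Let $q=1+\rho^2(p-1)\in(1,2)$. In one dimension $T_\rho f(y)=\int K(x,y)f(x)\varphi(x)dx$, where $K=\varepsilon^{-1/2}\exp[y^2/2-(y-\rho x)^2/2\varepsilon]$. A Gaussian integral gives
\[
\|K(x,\cdot)\|_p^p=\varepsilon^{(1-p)/2}q^{-1/2}e^{p(q-1)x^2/2q}.
\]
Therefore $\|K(x,\cdot)\|_p\,\varphi(x)\le\varepsilon^{-1/4}e^{-x^2/2q}/\sqrt{2\pi}$.

Next we locate $v$. We have $\nu w=e^{-L}\sqrt{\varepsilon/L}/2\pi$ and $L>4$, while $\bar\Phi(x)\ge\varphi(x)/2x$ for $x\ge1$. It follows that
\begin{align}
v\ge\sqrt L,\qquad e^{-v^2/2}\le0.8\,(v/\sqrt L)\sqrt\varepsilon\,e^{-L}.\label{v}
\end{align}
Minkowski's inequality, followed by Eq.~\ref{v} raised to the power $2/q\in(1,2)$, yields
\begin{align}
\|T_\rho1_{\{x>v\}}\|_p^2\le\frac{2\,e^{-v^2/q}}{\pi\sqrt\varepsilon\,v^2}\le\frac{1.6}{\pi L}\,e^{-2L/q}.\label{half}
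\end{align}
Since $\eta<1/2$, we have $\cosh\eta-1\le0.52\,\varepsilon/L$ and $1-\sqrt r\cosh\eta\ge0.87\varepsilon$. Hence
\[
q-(1+r)=\frac{r(1+\sqrt r)(\cosh\eta-1)}{1-\sqrt r\cosh\eta}\le\frac{1.2\,r}{L}.
\]
With $2/(1+r)=1+R$ and $r/(1+r)^2\le1/4$, this gives $2/q\ge1+R-0.6/L$. So Eq.~\ref{half} is at most $e^{-(1+R)L}/L$, and Eq.~\ref{red} becomes
\begin{align}
\nup\le12\pi^2\,\frac{\nut}{\varepsilon}\,e^{-RL}\le144\,\frac\nut R\Big(\frac\nu\nut\Big)^R.\label{B}
\end{align}

Finally let $\Delta<R/(2\Omega)$. Eq.~\ref{H} remains true with the larger bandwidth $\Omega'=R/(2\Delta)$, for which $\nut'/R=1/(4\pi\Delta)$. Both cases already treated then give $\nup\le127(1+1/4\pi)\Delta^{-1}(\nu/\nut')^R$. This is below $144\Delta^{-1}(\nu/\nut)^R$, which proves Theorem 1. $\square$

{\em Trigger neuron--} The neuron of Theorem 2 works in two stages. A trigger decides whether to fire, and a cascade of clocks then decides exactly when. In this section and the next we set $\Omega=1$, so that $\nu=e^{-L}/2\pi$ with $L>1$. The letters $c,C$ denote positive absolute constants.

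For an interval $I\subset(0,1)$, let $Z(t)$ be the component of $\xi_1$ with frequencies in $I$, normalized to $\langle|Z|^2\rangle=1$. It is a smooth, circular complex Gaussian process. The same component of $\xi_2$ is $Z'=rZ+\kappa Z''$, where $\kappa=\sqrt{1-r^2}$ and $Z''$ is an independent copy of $Z$. Disjoint intervals give independent pairs $(Z,Z')$.

Take $I=(1-2\delta,1-\delta)$. Call $t$ a {\em passage} if $Z(t)$ is real and positive. Call it a {\em trigger} if in addition $Z(t)>u$ and there is no passage in $[t-\pi,t)$. Triggers are more than $\pi$ apart.

As $\delta\to0$, $Z(t)-Z(0)e^{it}$ tends to zero in probability, in $C^1$ on bounded intervals. The passages therefore converge to the lattice $-\arg Z(0)+2\pi\mathbb Z$, and the trigger rate tends to $e^{-u^2}/2\pi$. This rate is monotone in $u$. It is also continuous in $u$, because a smooth nondegenerate Gaussian curve in the plane almost surely misses any given point. We can thus choose $u=u_\delta\to\sqrt L$ so that the rate is exactly $\nu$.

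Let $A_r$ be the rate of pairs of triggers, one from each neuron, that are separated by at most
\[
h_r=\max\{\kappa/\sqrt L,\;1/(10L)\}\le1 .
\]
We claim that, for sufficiently small $\delta$,
\begin{align}
A_r\ge c\,\nu\,\frac{e^{-RL}}{1+\sqrt{RL}}\quad\text{for all }0\le r\le1.\label{pairs}
\end{align}
Along any sequence $\delta_n\to0$, $r_n\to r$, the convergence of the passages shows that $\liminf2\pi A_{r_n}$ is at least the probability of the event
\begin{align}
|Z|>\sqrt L,\quad|Z'|>\sqrt L,\quad|\arg(Z'/Z)|<h_r\label{event}
\end{align}
at $t=0$. We estimate this probability much as in~\cite{BM}. The variable $G=Z''e^{-i\arg Z}$ is standard complex Gaussian and independent of $Z$. Since $\kappa\sqrt R=1-r$, the event in Eq.~\ref{event} occurs whenever
\[
|Z|>\sqrt L,\qquad{\rm Re}\,G>\sqrt{RL},\qquad|{\rm Im}\,G|<1 .
\]
These conditions have joint probability at least $c\,e^{-L}e^{-RL}/(1+\sqrt{RL})$. This expression is positive and continuous for $r\in[0,1]$. Compactness then gives Eq.~\ref{pairs}, with $c$ halved, for all small $\delta$. We fix such a $\delta$.

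{\em Strong input correlations--} A product of $M$ band components rotates $M$ times faster than one component, while its correlation between the two neurons is still $r^M$. Products with $M$ up to order $1/(1-r)$ can therefore serve as shared fast clocks. Slower clocks tell the neurons which tick to use. Resolving a phase by successive doublings is an idea from phase estimation~\cite{Kitaev,Higgins} and from nested grid codes~\cite{Mathis}.

Let $M_k=2^k\lceil4L\rceil$, so that $8L\le M_1\le10L$. For $k\ge1$ define
\begin{align}
W_k(t)=\frac1{\sqrt{J_k}}\sum_{j=1}^{J_k}\prod_{m=1}^{M_k}Z_{kjm}(t).
\end{align}
The $Z_{kjm}$ belong to disjoint closed bands in $(1-\delta_k,1)$, placed above the trigger band and the bands of all earlier clocks. For $|\tau|\le1$, the phase mismatch between the two neurons is
\[
\vartheta_k=\arg\big[e^{-iM_k\tau}W_k'(t+\tau)/W_k(t)\big]\in(-\pi,\pi].
\]
Multiplying all $Z_{kj1}$ and $Z'_{kj1}$ by a common phase preserves their law. Hence $\arg W_k(t)$ is uniform and independent of $\vartheta_k$.

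The pair $(W_k(t),e^{-iM_k\tau}W'_k(t+\tau))$ is a normalized sum of independent circular pairs. Each has unit variances, fourth moments $2^{M_k}$, and covariance $r^{M_k}+O(M_k\delta_k)$. Let $J_k\to\infty$ and $\delta_k\to0$. By the central limit theorem and compactness in $(r,\tau)$, $\langle|\vartheta_k|\rangle$ converges to its Gaussian value, uniformly for $0\le r\le1$ and $|\tau|\le1$.

That value is $\arccos r^{M_k}$. Indeed, by rotation invariance $\langle|\vartheta_k|\rangle/\pi$ is the probability that the two real parts have opposite signs. Since $r=e^{-\gamma}$ and $\arccos e^{-x}\le\sqrt{2x}$, we can fix $J_k$ and $\delta_k$, independently of $r$, so that
\begin{align}
\langle|\vartheta_k|\rangle\le\sqrt{2M_k\gamma}+2^{-k}/10 .\label{phase}
\end{align}

At each trigger time $t_0$, the neuron reads all its clocks and forms the lattices
\[
\Lambda_k=\{t:\;M_k(t-t_0)+\arg W_k(t_0)\in2\pi\mathbb Z\}.
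\]
It takes $t_k$ to be the first point of $\Lambda_k$ after $t_{k-1}$, and it fires at $t_\infty=\lim t_k$. Then
\begin{align}
0\le t_\infty-t_k\le2\pi/M_k\qquad(k\ge0).\label{delay}
\end{align}
In particular the total delay is at most $\pi/2$, so spikes are more than $\pi/2>1$ apart. The rule commutes with time shifts, has rate $\nu$, and does not involve $r$.

To prove Eq.~\ref{lower} we use the fact that $\nuc$ is maximal at zero. The rate of spike pairs separated by at most $h$ is therefore at most $2h\nu\,\nup$.

{\em Case $M_1\gamma>1/100$.} Here $R=\tanh(\gamma/2)\ge c/L$. Also $\kappa\le2\sqrt R$. By Eq.~\ref{delay}, each trigger pair counted in $A_r$ produces a spike pair within $h_r+2\pi/M_0\le C\sqrt{R/L}$. Eq.~\ref{pairs} then gives
\[
\nup\ge c\,\sqrt{\frac LR}\;\frac{e^{-RL}}{\sqrt{RL}}=c\,\frac{e^{-RL}}R .
\]

{\em Case $M_1\gamma\le1/100$.} Here $L\gamma\le1/800$ and $\kappa^2\le2\gamma$. So $h_r=1/(10L)$, $A_r\ge c\nu$, and $\gamma\le3R$. Let $N$ be the largest index with $M_N\gamma\le1/100$.

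Condition on the trigger bands, which are independent of all clocks. Consider a trigger pair $t_0$ and $t_0'=t_0+\tau$ with $|\tau|\le h_r$. The second neuron uses the lattices $\Lambda_k'=\Lambda_k+d_k$, where $d_k=-\vartheta_k/M_k$. Put $d_0=\tau$.

Suppose that $t'_{k-1}-t_{k-1}=d_{k-1}$. Then $t'_k-t_k=d_k$, unless $\Lambda_k$ has a point between $t_{k-1}$ and $t_{k-1}+d_{k-1}-d_k$. The position of $\Lambda_k$ is uniform and independent of $(t_{k-1},d_{k-1},d_k)$. Such a point therefore exists with probability at most $M_k\langle|d_{k-1}|+|d_k|\rangle/2\pi$. By Eq.~\ref{phase}, the probability that this happens for some $k\le N$ is at most
\begin{align}
&\frac1{2\pi}\Big(M_1|\tau|+3\sum_{k=1}^N\langle|\vartheta_k|\rangle\Big)\nonumber\\
&\qquad\le\frac{1+15\sqrt{M_N\gamma}+0.3}{2\pi}<\frac12 .
\end{align}
Otherwise $|t'_N-t_N|\le\pi/M_N$, and by Eq.~\ref{delay} the two spikes are within $3\pi/M_N\le600\pi\gamma$. Such spike pairs occur at rate at least $A_r/2\ge c\nu$. Hence $\nup\ge c/R\ge c\,e^{-RL}/R$, which proves Theorem 2. $\square$

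{\em Weak input correlations--} For band limited input, Eq.~\ref{sigma} makes $\nup$ a convergent power series in $r$,
\[
\nup=\nu+r\,g(0)+O(r^2),\qquad g(0)=\|k_1\|^2/\nu .
\]
The threshold neuron has $g(0)=\nu[2\log(\nu_s/\nu)+\pi/2]$~\cite{T}. For $\nu\le\nu_s\le\nut$ this is at most $\nu(2L+\pi/2)$. In this regime the optimum can be located much more precisely.

{\bf Theorem 3.} {\em For band limited input and $\nu\le\nut/3$, let $g_*$ be the supremum of $g(0)$ over all neurons of rate $\nu$ and refractory period $1/\Omega$. Then}
\begin{align}
2L+2-\frac1L\le\frac{g_*}\nu\le2L+2+2\sqrt{\frac\pi L}.
\end{align}

{\em Proof.} Let $V(t)$ be a real linear filtering of the input with unit variance. Its inner product with $k_1$ is $\nu\langle V(0)\rangle_0$. Hence $g(0)=\nu\sup_V\langle V(0)\rangle_0^2$, and we may take $\langle V(0)\rangle_0\ge0$.

By Rice's formula~\cite{Rice} and the band limit, $V$ crosses a level $y$ upward at rate at most $\nut e^{-y^2/2}$. An excursion of length $T$ above $y$ contains at most $1+\Omega T$ spikes. The fraction of spikes with $V>y$ is thus at most $[\nut e^{-y^2/2}+\Omega\bar\Phi(y)]/\nu$. Integrating this against $2y\,dy$ over $y>\sqrt{2L}$, and using $y\bar\Phi(y)\le\varphi(y)$, gives
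\[
\langle\max(V(0),0)^2\rangle_0\le2L+2+\frac{2\Omega}\nu\bar\Phi(\sqrt{2L}).
\]
The last term is at most $2\sqrt{\pi/L}$, which proves the upper bound.

For the lower bound, let the neuron fire at the triggers themselves and take $V=\sqrt2\,{\rm Re}\,Z$. As $\delta\to0$, the fraction of triggers with $Z>x$ tends to $e^{L-x^2}$ for $x>\sqrt L$. Fatou's lemma gives $g_*\ge2\nu\langle\sqrt{L+E}\rangle^2$, where $E$ is exponential with mean one. The variance of $\sqrt{L+E}$ is at most $\langle E^2\rangle/4L=1/(2L)$. Therefore $g_*\ge2\nu\,[L+1-1/(2L)]$. $\square$

{\em Discussion--} The two factors in Eq.~\ref{thr} have different origins. The power $(\nu/\nut)^R$ is imposed by the input. At fixed $r$, bandwidth and refractory period, no reset, adaptation or other nonlinearity improves it by even a logarithm. For weak correlations and low rates, the only possible improvement of the gain is to replace $\pi/2$ by $2$.

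The factor $(1-r)^{-1/2}$, in contrast, belongs to the spike generator. Threshold crossings agree to within a time of order $\sqrt{1-r}/\Omega$. The clock cascade aligns a fixed fraction of its spikes to within order $(1-r)/\Omega$ as $r\to1$, and Eq.~\ref{A} excludes any smaller order. This quadratic gap parallels the one between the standard and Heisenberg limits in phase estimation~\cite{Higgins}, although everything here is classical.

The neuron of Theorem 2 uses ideal filters and infinitely many frequency bands. It establishes what is possible, and we do not propose it as a biological mechanism. The constants in Theorems 1 and 2 are far from optimized. Their best values remain open, as does the amount of memory a neuron needs to improve on the square root law.

\begin{thebibliography}{99}
\bibitem{Rocha} J.~de~la~Rocha, B.~Doiron, E.~Shea-Brown, K.~Josi\'c, and A.~Reyes, Nature {\bf 448}, 802 (2007).
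\bibitem{Shea} E.~Shea-Brown, K.~Josi\'c, J.~de~la~Rocha, and B.~Doiron, Phys. Rev. Lett. {\bf 100}, 108102 (2008).
\bibitem{Deniz} T.~Deniz and S.~Rotter, arXiv:1604.03619.
\bibitem{T} T.~Tchumatchenko, A.~Malyshev, T.~Geisel, M.~Volgushev, and F.~Wolf, Phys. Rev. Lett. {\bf 104}, 058102 (2010); arXiv:0810.2901.
\bibitem{Burak} Y.~Burak, S.~Lewallen, and H.~Sompolinsky, Neural Comput. {\bf 21}, 2269 (2009).
\bibitem{DiB} E.~Di~Bernardino, J.~R.~Le\'on, and T.~Tchumatchenko, J. Math. Neurosci. {\bf 4}, 22 (2014).
\bibitem{Abou} A.~Abouzeid and B.~Ermentrout, Phys. Rev. E {\bf 80}, 011911 (2009).
\bibitem{Geb} H.~Gebelein, Z. Angew. Math. Mech. {\bf 21}, 364 (1941).
\bibitem{Borell} C.~Borell, Z. Wahrsch. Verw. Gebiete {\bf 70}, 1 (1985).
\bibitem{MN} E.~Mossel and J.~Neeman, arXiv:1210.4126, Theorems 1.1 and 1.2.
\bibitem{BM} A.~Bogdanov and E.~Mossel, IEEE Trans. Inf. Theory {\bf 57}, 6351 (2011); arXiv:1007.2315.
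\bibitem{Sym} {\em Symmetry Breaking and Phase Transitions in Gaussian Noise Stability}, arXiv:2612.31389.
\bibitem{JansonBook} S.~Janson, {\em Gaussian Hilbert Spaces} (Cambridge University Press, 1997).
\bibitem{Weissler} F.~B.~Weissler, J. Funct. Anal. {\bf 32}, 102 (1979).
\bibitem{Lieb} E.~H.~Lieb, Invent. Math. {\bf 102}, 179 (1990).
\bibitem{Janson} S.~Janson, J. Funct. Anal. {\bf 151}, 270 (1997).
\bibitem{Kitaev} A.~Yu.~Kitaev, arXiv:quant-ph/9511026.
\bibitem{Higgins} B.~L.~Higgins, D.~W.~Berry, S.~D.~Bartlett, H.~M.~Wiseman, and G.~J.~Pryde, Nature {\bf 450}, 393 (2007).
\bibitem{Mathis} A.~Mathis, A.~V.~M.~Herz, and M.~B.~Stemmler, Phys. Rev. Lett. {\bf 109}, 018103 (2012).
\bibitem{Rice} S.~O.~Rice, Bell Syst. Tech. J. {\bf 24}, 46 (1945).
\end{thebibliography}
\end{document}
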